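# A short small-gain proof of convergence for a distributed resource allocation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kia (2017) proved that a continuous-time algorithm solves an in-network resource allocation problem over strongly connected and weight-balanced digraphs. The theorem assumes strongly convex costs with locally Lipschitz gradients, independent demand equations, integral states that initially sum to zero, and a large enough consensus gain. We give a short proof under the same hypotheses, with a weaker bound on the gain. The energy balance of the algorithm has one indefinite term, which we control by noting that the integral state is produced by two stable first-order filters. No Lyapunov function has to be designed. The same estimates give exponential convergence of each trajectory for any number of weighted demands. This extends to bounded, piecewise constant switching among such digraphs when the gain bound holds uniformly. We also recover Kia's result for convex costs over connected undirected graphs.

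*Keywords:* Distributed resource allocation; Weight-balanced digraphs; Small-gain analysis; Saddle-point dynamics

## 1. Introduction

This paper concerns a network of $N\ge2$ agents that must meet $p$ demands at least total cost. Agent $i$ chooses $x^i\in\mathbb R$, pays a convex cost $f^i(x^i)$, and contributes $\omega^ix^i\in\mathbb R^p$ toward the demand vector $b$. The network therefore has to solve

$$\min_{x\in\mathbb R^N} f(x)=\sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad \sum_{i=1}^N\omega^ix^i=b. \tag{1}$$

Kia [1] introduced a distributed solver for (1) in which agents exchange neither gradients nor copies of $x$. The main result there, [1, Theorem 4.1], establishes convergence over strongly connected and weight-balanced digraphs for strongly convex costs and a sufficiently large gain. Our aim is a simpler proof of that result.

*Literature review:* The solver couples saddle-point dynamics [2] with the average consensus algorithm of [3]. The only earlier proof of its convergence over digraphs that we know is the one in [1]. That proof changes to orthogonal coordinates, determines the equilibria, and introduces a five-term Lyapunov function with a free parameter. It bounds the derivative by a sum of seven quadratic terms and concludes with the invariance principle. Related algorithms have been analyzed with Lyapunov functions [4–6] and with passivity or dissipativity [7,8]. Among these, [6] obtains exponential convergence with only locally Lipschitz gradients, for a different solver over undirected graphs.

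Our method is the small-gain reasoning of Zames [9], which Nedić, Olshevsky and Shi [10] applied to discrete-time distributed optimization. We take the error variables from [1]. The sum of the consensus and integral errors, which we also use, appears inside the Lyapunov functions of [1,4].

*Statement of contributions:* We prove [1, Theorem 4.1] from the balance of the unweighted energy, a one-line filter inequality used twice, and Barbalat's lemma. The gain condition is the discriminant condition of a quadratic form in two scalars, and it is weaker than the condition in [1]. Under the same hypotheses we then show that each trajectory converges exponentially. This remains true under bounded, piecewise constant switching if the gain condition holds uniformly. In [1], both extensions require a single unweighted demand and globally Lipschitz gradients. Finally, we reprove the result of [1] for convex costs over connected undirected graphs. No result of [1] is used in our proofs.

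## 2. Preliminaries

### 2.1. Notations

The Euclidean norm and the induced matrix norm are written $|\cdot|$. For a signal $g$, we put $\|g\|_T=(\int_0^T|g|^2dt)^{1/2}$ and $\|g\|=\sup_T\|g\|_T$, so that $g\in L^2$ means $\|g\|<\infty$. Variables without an agent superscript are stacked over the network. The matrix

$$\Pi=\big(I_N-\tfrac1N\mathbf 1_N\mathbf 1_N^\top\big)\otimes I_p$$

is the orthogonal projection onto $\{z:\sum_iz^i=0\}$. A differentiable $f$ is $m$-strongly convex, with $m>0$, if $(x-x')^\top(\nabla f(x)-\nabla f(x'))\ge m|x-x'|^2$ for all $x,x'$.

### 2.2. Graph theory

Let $\mathcal G$ be a digraph with weights $a_{ij}\ge0$. Its Laplacian $L$ acts on $(\mathbb R^p)^N$ by $(Lz)^i=\sum_ja_{ij}(z^i-z^j)$. The digraph is weight-balanced if $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$, and in that case $z^\top Lz=\frac12\sum_{i,j}a_{ij}|z^i-z^j|^2$. If it is also strongly connected, this form vanishes only when all the $z^i$ agree. Thus

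$$\Pi L=L\Pi=L,\qquad z^\top Lz\ge\lambda|\Pi z|^2, \tag{2}$$

where $\lambda>0$ is the least nonzero eigenvalue of $(L+L^\top)/2$, denoted $\hat\lambda_2$ in [1].

### 2.3. Two facts about signals

Both facts are standard. The second is Barbalat's lemma (cf. [11]).

**Lemma 2.1** (*Unit filter gain and Barbalat's lemma*).

(a) *If $g$ is Lipschitz on $[0,T]$, then $\|g\|_T\le\|\dot g+g\|_T+|g(0)|$.*

(b) *Let $g$ be Lipschitz on $[0,\infty)$. If $g\in L^2$, or if $\int_0^Tg\,dt$ has a finite limit as $T\to\infty$, then $g(t)\to0$.*

**Proof.** For (a), integrate $|\dot g+g|^2\ge|g|^2+\frac{d}{dt}|g|^2$. For (b), suppose that a component of $g$ has modulus at least $2\varepsilon>0$ at arbitrarily large times. After each such time it keeps its sign, and has modulus at least $\varepsilon$, on an interval of fixed length. This violates the Cauchy criterion for either integral. □

## 3. Problem statement

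Let $\Omega=[\omega^1,\dots,\omega^N]$ and $D=\operatorname{Diag}(\omega^1,\dots,\omega^N)\in\mathbb R^{pN\times N}$. We keep the standing assumption of [1].

**Assumption 1.** The matrix $\Omega$ has full row rank, problem (1) has a minimizer, and each $f^i$ is differentiable with locally Lipschitz gradient.

At a minimizer $x^\star$, the gradient of $f$ is orthogonal to $\ker\Omega$. Hence there is a unique $\mu^\star\in\mathbb R^p$ with

$$\nabla f(x^\star)+\Omega^\top\mu^\star=0,\qquad\Omega x^\star=b. \tag{3}$$

Conversely, for convex costs, (3) implies that $x^\star$ is a minimizer. For strongly convex costs the minimizer is unique.

If $\Pi z=0$, then $z=\mathbf 1_N\otimes\theta$ for some $\theta$, and $D^\top z=\Omega^\top\theta$. By the rank assumption, $z\mapsto(\Pi z,D^\top z)$ is therefore injective. So, for some constant $k$,

$$|z|\le k\big(|\Pi z|+|D^\top z|\big)\quad\text{for all }z\in\mathbb R^{pN}. \tag{4}$$

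Given $\beta>0$ and local demands $\tilde b^i$ with $\sum_i\tilde b^i=b$, the algorithm of [1] is

$$\begin{aligned}
\dot v&=\beta Ly,\\
\dot y&=-y+Dx+\mu-\tilde b-\beta Ly-v,\\
\dot\mu&=-\mu+y,\\
\dot x&=-\nabla f(x)-D^\top y,
\end{aligned}\tag{5}$$

where $v^i,y^i,\mu^i\in\mathbb R^p$. Its right-hand side is locally Lipschitz, so each initial state has a unique maximal solution. We call a solution *admissible* if $\sum_iv^i(0)=0$. Our objective is to show that admissible solutions converge to a solution of (3).

## 4. Convergence of the distributed algorithm

We first derive the energy balance and use it to prove the main theorem. We then treat exponential convergence, switching topologies and undirected graphs.

Fix a solution $(x^\star,\mu^\star)$ of (3) and define the errors

$$u=v-(Dx^\star-\tilde b),\quad z=y-\mathbf 1_N\otimes\mu^\star,\quad\eta=\mu-\mathbf 1_N\otimes\mu^\star,\quad\chi=x-x^\star.$$

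With $h=\nabla f(x)-\nabla f(x^\star)$, algorithm (5) becomes

$$\begin{aligned}
\dot u&=\beta Lz, &\qquad \dot z&=\eta-z+D\chi-\beta Lz-u,\\
\dot\eta&=z-\eta, & \dot\chi&=-h-D^\top z.
\end{aligned}\tag{6}$$

**Lemma 4.1** (*Energy balance*). *Let Assumption 1 hold and let $\mathcal G$ be weight-balanced. Along an admissible solution, $u=\Pi u$, and $E=\frac12(|z|^2+|\eta|^2+|\chi|^2)$ satisfies*

$$\dot E=-|z-\eta|^2-\beta z^\top Lz-\chi^\top h-u^\top\Pi z. \tag{7}$$

**Proof.** Weight balance makes $\sum_iu^i$ constant, and its initial value is $b-\Omega x^\star=0$. Hence $u=\Pi u$. Now differentiate $E$ using (6). The two terms containing $D$ cancel, which leaves (7). □

For convex costs, only the last term of (7) can be positive. To control it, we use the fact that $L$ drops out of the equation for $u+z$. Put $\gamma=|\Pi D|$.

**Theorem 4.1** (*Convergence over strongly connected and weight-balanced digraphs*). *Let Assumption 1 hold, let $\mathcal G$ be strongly connected and weight-balanced, and let every $f^i$ be $m$-strongly convex. Suppose that*

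$$\beta\lambda>2+\frac{\gamma^2}{4m}. \tag{8}$$

*Then every admissible solution of (5) exists for all $t\ge0$, and for each $i$,*

$$(v^i,y^i,\mu^i,x^i)\to(\omega^ix_i^\star-\tilde b^i,\ \mu^\star,\ \mu^\star,\ x_i^\star)\quad\text{as }t\to\infty.$$

**Proof.** Take any $T$ in the interval of existence, and write $A=\|\Pi z\|_T$ and $B=\|\chi\|_T$.

*Step 1: bound $u$.* By (6), the signals $\Pi\eta$ and $w=\Pi(u+z)=u+\Pi z$ obey

$$\Pi\dot\eta+\Pi\eta=\Pi z,\qquad\dot w+w=\Pi\eta+\Pi D\chi.$$

Applying Lemma 2.1(a) to each gives $\|w\|_T\le A+\gamma B+c$, where $c=|\Pi\eta(0)|+|w(0)|$. Therefore

$$\|u\|_T\le2A+\gamma B+c. \tag{9}$$

*Step 2: close the loop.* Integrate (7), and use (2), strong convexity, the Cauchy–Schwarz inequality and (9). This gives

$$E(T)+\|z-\eta\|_T^2+\beta\lambda A^2+mB^2\le E(0)+A(2A+\gamma B+c).$$

Condition (8) says precisely that the form $(\beta\lambda-2)A^2-\gamma AB+mB^2$ is positive definite. It is thus at least $\delta(A^2+B^2)$ for some $\delta>0$. Since $cA\le\frac\delta2A^2+\frac{c^2}{2\delta}$, we obtain

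$$E(T)+\|z-\eta\|_T^2+\frac\delta2(A^2+B^2)\le E(0)+\frac{c^2}{2\delta}. \tag{10}$$

*Step 3: pass to the limit.* By (10), $z$, $\eta$ and $\chi$ are bounded. So is $\dot u=\beta Lz$, and hence the solution exists for all $t\ge0$. By (9) and (10), the signals $u$, $z-\eta$, $\Pi z$ and $\chi$ lie in $L^2$.

As $u$ is Lipschitz, Lemma 2.1(b) gives $u\to0$. The whole state is then bounded, so by (6) it is Lipschitz in $t$. The same lemma now shows that $z-\eta$, $\Pi z$ and $\chi$ tend to zero.

Finally, $\dot\chi=-h-D^\top z$ is Lipschitz in $t$ and $\chi$ converges, so Lemma 2.1(b) gives $\dot\chi\to0$. Since $h\to0$, it follows that $D^\top z\to0$. By (4), $z\to0$, and then $\eta\to0$. □

**Remark 4.1** (*Theorem 4.1 contains the original result*). In [1, Theorem 4.1], $m$ is the least of the local strong convexity constants, and the gain condition is

$$\beta\lambda\ge\frac{(\phi+1)^2}{\phi},\qquad|D^\top\Pi D|<m(\phi+1),\qquad\text{for some }\phi>0. \tag{11}$$

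Since $|D^\top\Pi D|=\gamma^2$, condition (11) implies

$$\beta\lambda\ge2+\phi+\frac1\phi>2+\frac{\phi+1}{4}>2+\frac{\gamma^2}{4m}.$$

So (8) holds. The other hypotheses of the two theorems coincide.

The bounds (9) and (10) are homogeneous in the initial error, and this yields a rate. The next proof uses the cross term $\chi^\top D^\top z$, which is familiar from the analysis of primal-dual dynamics [1,12]. It ends with Datko's argument [13]. Write $e=(u,z,\eta,\chi)$.

**Proposition 4.1** (*Exponential convergence over fixed or switching digraphs*). *Let Assumption 1 hold and let every $f^i$ be $m$-strongly convex. Let $\mathcal G(t)$ be strongly connected and weight-balanced for every $t$, with bounded, piecewise constant weights. Suppose that (8) holds with $\lambda=\inf_t\lambda(t)$. Then for each admissible solution there are $K,\alpha>0$ such that*

$$|e(t)|\le K\exp(-\alpha t)\,|e(0)|,\qquad t\ge0.$$

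*If the gradients are globally Lipschitz, $K$ and $\alpha$ can be chosen independently of the initial state.*

**Proof.** The proof of Theorem 4.1 uses $L$ only through (2) and a bound on $|L|$, so it applies here unchanged. In particular, the solution is bounded, and $|h|\le M|\chi|$ along it for some $M$. For globally Lipschitz gradients, one $M$ serves for all solutions. Put $\rho=|e(0)|$, and let $C$ denote constants depending only on $M,m,\beta,\lambda,D$ and $\sup_t|L(t)|$.

By (9) and (10), the $L^2$ norms of $u,z-\eta,\Pi z,\chi$ and the suprema of $|z|,|\eta|,|\chi|$ are at most $C\rho$. Since $Lz=L\Pi z$, equations (6) give $\|\dot u\|+\|\dot z\|\le C\rho$. Also $\|h\|\le C\rho$, and $|u(t)|^2\le\rho^2+2\|u\|\|\dot u\|\le C\rho^2$.

Substituting $D^\top z=-\dot\chi-h$ and integrating by parts, we find

$$\|D^\top z\|_T^2=-\big[\chi^\top D^\top z\big]_0^T+\int_0^T\big(\chi^\top D^\top\dot z-h^\top D^\top z\big)dt\le C\rho^2+C\rho\|D^\top z\|_T.$$

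Hence $\|D^\top z\|\le C\rho$, and (4) gives $\|z\|+\|\eta\|\le C\rho$.

Any $s\ge0$ can serve as the initial time, with the same constants. There is therefore a $C_0\ge1$ such that

$$|e(t)|\le C_0|e(s)|\quad(t\ge s),\qquad\int_s^\infty|e|^2dt\le C_0^2|e(s)|^2.$$

These imply $\tau|e(s+\tau)|^2\le C_0^2\int_s^{s+\tau}|e|^2dt\le C_0^4|e(s)|^2$ for every $\tau>0$. With $\tau=4C_0^4$, we get $|e(s+\tau)|\le\frac12|e(s)|$ for all $s$. Thus $|e(t)|\le2C_0\,2^{-t/\tau}|e(0)|$. □

Over an undirected graph, the last term of (7) is an exact derivative, so no gain condition is needed. The following result is [1, Theorem 4.2], and we use the same Lyapunov function. We replace the semistability analysis of [1] by the classical device of recentering at a limit point (cf. [14]).

**Theorem 4.2** (*Convergence over connected graphs with convex costs*). *Let Assumption 1 hold, let $\mathcal G$ be undirected and connected, and let every $f^i$ be convex. For every $\beta>0$ and every admissible solution of (5), $x(t)$ converges to a minimizer of (1), and each $\mu^i(t)$ converges to its multiplier.*

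**Proof.** Let $L^\dagger$ be the pseudoinverse of $L$. It is positive definite on the range of $\Pi$, and $L^\dagger L=\Pi$. By (7), the function $V=E+\frac1{2\beta}u^\top L^\dagger u$ satisfies

$$\dot V=-|z-\eta|^2-\beta z^\top Lz-\chi^\top h\le0.$$

The solution is therefore bounded, global and Lipschitz in $t$. Along it, $\chi^ih^i\ge0$ and $|h^i|\le M|\chi^i|$ for some $M$, so $|h|^2\le M\chi^\top h$. Thus $z-\eta$, $\Pi z$ and $h$ lie in $L^2$, and they tend to zero by Lemma 2.1(b).

It follows from (6) that $\dot\eta\to0$ and $\dot\chi+D^\top\eta\to0$. For each fixed $\tau>0$, integration gives

$$\chi(t+\tau)-\chi(t)+\tau D^\top\eta(t)\to0.$$

Hence $\limsup|D^\top\eta|\le2\sup|\chi|/\tau$ for every $\tau$, so $D^\top\eta\to0$. By (4), $\eta$ and $z$ tend to zero. Lemma 2.1(b) then gives $\dot z\to0$, and so $D\chi-u\to0$.

Choose $t_n\to\infty$ along which $x(t_n)$ converges, say to $\bar x$. From $h\to0$ we get $\nabla f(\bar x)=\nabla f(x^\star)$. From $u(t_n)\to D(\bar x-x^\star)$ and $\sum_iu^i=0$ we get $\Omega\bar x=b$. Thus $(\bar x,\mu^\star)$ solves (3). Define the errors and $V$ afresh about this pair. The new $V$ is nonincreasing and tends to zero along $t_n$, so it tends to zero. □

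## 5. Numerical example

We compare the two gain conditions on the seven-agent problem of [1, Section 5]. Its weights are

$$\omega^1=\omega^2=\omega^3=(1,0)^\top,\qquad\omega^4=\omega^7=(\tfrac12,\tfrac12)^\top,\qquad\omega^5=\omega^6=(0,1)^\top.$$

We have $|\Pi D\chi|\le|D\chi|\le|\chi|$, with equality at $\chi=(1,-1,0,\dots,0)^\top$, so $\gamma=1$. The costs are quadratic with leading coefficients at least $0.06967$, so we may take $m=1/8$.

For this $m$, condition (11) requires $\phi>7$ and hence $\beta\lambda>64/7$, whereas (8) requires only $\beta\lambda>4$. Above the latter threshold, Proposition 4.1 also guarantees exponential convergence for this two-demand problem. Both thresholds are sufficient conditions, and we do not claim that (8) is sharp.

## 6. Conclusions

We gave a short proof of the main convergence theorem of [1], under a weaker gain condition. The energy balance leaves one indefinite term, and two filters of unit gain bound it independently of the Laplacian. The same estimates yield exponential convergence for multiple weighted demands, over fixed digraphs or under the switching conditions of Proposition 4.1. The least gain that guarantees convergence over a given digraph remains to be determined.
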